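# A Short Proof of the Large-Sample Theory for Surrogate Marker Evaluation with Real World Data

Claude

*Autonomous unpublished manuscript*

**Summary.** When treatment is not randomized, the proportion of treatment effect (PTE) explained by an optimally transformed surrogate can be estimated by inverse probability weighting (IPW) or by a doubly robust (DR) procedure. Han, Wang and Cai (2021) showed that the IPW estimator is consistent and asymptotically normal, and that the DR estimator is consistent when either of its working models is correct. In this paper, we give a simpler proof of these results. The transformation contains a scalar $\lambda$, and the PTE equals $1+\lambda/\Delta$, where $\Delta$ is the average treatment effect. The identity behind this formula also holds exactly for the kernel estimates. It replaces a chain of nine expansions by one linear equation for $\hat\lambda$, and gives the asymptotic variance in a short closed form. Double robustness follows from a single limit formula.

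**Key words:** Asymptotic normality; Double robustness; Kernel smoothing; Proportion of treatment effect explained; Surrogate marker.

## 1. Introduction

Outcomes that take years to observe make treatments slow to evaluate. Earlier surrogate markers can shorten the wait, and real world data (RWD) offer many chances to assess them. Because treatment in such data is confounded, the assessment combines propensity score (PS) weights with flexible estimates of how the outcome depends on the marker.

Following the criteria of Prentice (1989), Freedman et al. (1992) measured surrogacy by the proportion of treatment effect (PTE) explained. Wang & Taylor (2002) defined the PTE through a residual treatment effect, which Parast et al. (2016) estimated nonparametrically. Wang et al. (2020) based it on an optimal transformation of the surrogate. Han, Wang & Cai (2021), hereafter HWC, extended that approach to RWD with an inverse probability weighted (IPW) estimator and a doubly robust (DR) estimator. Related transformations were studied by Wang et al. (2024, 2025), and Agniel et al. (2020) treated a different PTE by cross-fitting.

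The normality proof of HWC is, to our knowledge, the only one available for their estimator. It expands nine quantities in turn: the densities, the regressions, a density ratio, a pooled regression, two integrals, $\hat\lambda$, the transformation and the PTE. It carries the derivative in the PS parameter through each of them, and it relies on an appendix of Wang et al. (2020) to pass to root-$n$ remainders.

In this paper, we start from an exact identity that holds for both the true and the estimated densities. One half of it is a linear equation for $\hat\lambda$, and the other half turns $\hat\lambda$ into the PTE. The transformation is handled as a single kernel regression, and the PS enters the influence function only in the last step. All remainders are bounded here, including those from the ends of the support.

The population form of the identity is in substance the link between the PTE and a residual treatment effect noted by Wang et al. (2020); see also Wang et al. (2025). Our contribution is its use on the estimates. The resulting product of residuals is familiar from Robinson (1988), and the classical tools are credited where they are used.

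## 2. Methods

### 2.1 Setting and notations

We observe $n$ independent copies of $D=(Y,S,A,X)$, consisting of an outcome, a surrogate, a binary treatment and covariates. The potential outcomes satisfy $(Y,S)=(Y^{(A)},S^{(A)})$ and are independent of $A$ given $X$, and $\pi_a(x)=P(A=a\mid X=x)$ is bounded away from zero. Let $f_a$ be the density of $S^{(a)}$, and put
$$m_a(s)=E(Y^{(a)}\mid S^{(a)}=s),\qquad q_a=m_af_a,\qquad \mu_a=\int q_a,\qquad \Delta=\mu_1-\mu_0>0.$$
We write $1_a=I(A=a)$, $\mathbb P_n$ for the sample mean, and $\|U\|_n^2=\mathbb P_nU^2$. Integrals without limits are over the real line, and $0/0=0$. The notation $U\simeq V$ means $U-V=o_p(n^{-1/2})$.

### 2.2 Target parameter and an identity

The optimal transformation $g$ of Wang et al. (2020) is defined by
$$
\begin{gathered}
f=f_0+f_1,\qquad \mathcal P_a=f_a/f,\qquad m=(q_0+q_1)/f,\qquad \kappa=\int\mathcal P_0f_0,\\
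\lambda=\kappa^{-1}\int(\mathcal P_1q_0-\mathcal P_0q_1),\qquad g=m+\lambda\mathcal P_0 .
\end{gathered}\tag{1}
$$
The target is $\mathrm{PTE}=\Delta_g/\Delta$, where $\Delta_g=\int g(f_1-f_0)$.

**Lemma 1.** *Apply (1) to any probability densities $f_0,f_1$ and any integrable $q_0,q_1$ that vanish where $f$ does. Then $\kappa\ge1/2$ and*
$$\int gf_0=\int q_0,\qquad \int gf_1=\int q_1+\lambda. \tag{2}$$

*Proof.* By Cauchy–Schwarz, $1=(\int f_0)^2\le\kappa\int f=2\kappa$. Next,
$$\int gf_0=\int\mathcal P_0(q_0+q_1)+\lambda\kappa=\int(\mathcal P_0+\mathcal P_1)q_0=\int q_0.$$
Subtract this from the integral of $gf=q_0+q_1+\lambda f_0$. ∎

In particular, $\mathrm{PTE}=1+\lambda/\Delta$.

## 3. Two Estimation Methods

Both estimators of HWC use a parametric PS model $\pi_a(x;\alpha)$, an estimate $\hat\alpha$ with limit $\bar\alpha$, and the weights $\hat\omega_a=1_a/\pi_a(X;\hat\alpha)$. Let $K_h=h^{-1}K(\cdot/h)$ for a symmetric density $K$. Put $W(\alpha)=1/\pi_A(X;\alpha)$, and let $W$ and $\dot W$ be its value and gradient at $\bar\alpha$. The regularity conditions (C1)–(C4) are given in the appendices.

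### 3.1 IPW Estimation

Pool the two weighted arms by defining
$$\hat QU=\sum_{a=0}^1\frac{\mathbb P_n(\hat\omega_aU)}{\mathbb P_n\hat\omega_a},\qquad QU=E(WU),\qquad \mathbb G=\hat Q-Q.$$
The kernel estimates are
$$\hat f_a(s)=\hat Q\{1_aK_h(S-s)\},\qquad \hat q_a(s)=\hat Q\{1_aYK_h(S-s)\},\qquad \hat m_a=\hat q_a/\hat f_a.$$
Substituting them in (1) gives $\hat f,\hat{\mathcal P}_a,\hat m,\hat\kappa,\hat\lambda$ and $\hat g$. With $\hat\mu_a=\hat Q(1_aY)$ and $\hat\mu_{a,v}=\hat Q\{1_av(S)\}$, set
$$\hat\Delta=\hat\mu_1-\hat\mu_0,\qquad \hat\Delta_{\hat g}=\hat\mu_{1,\hat g}-\hat\mu_{0,\hat g},\qquad \widehat{\mathrm{PTE}}=\hat\Delta_{\hat g}/\hat\Delta .$$
Since $\int\hat f_a=1$ and $\int\hat q_a=\hat\mu_a$, Lemma 1 applies to these estimates in every sample containing both arms.

To state the result, let $Z=Y+\lambda(1-A)$, $\epsilon=Z-g(S)$, and
$$\varphi=\frac{\{\mathcal P_1(S)-A\}\epsilon}{\kappa\Delta}-\frac{\lambda(2A-1)Y}{\Delta^2},\qquad \varphi^\circ=\varphi-\sum_{a=0}^1 1_a\,Q(1_a\varphi).$$

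**Theorem 1.** *Suppose that (C1)–(C3) hold and that the PS model is correct. Then $\hat g$ is uniformly consistent for $g$ on the support of $S$, $\widehat{\mathrm{PTE}}$ is consistent, and $\sqrt n(\widehat{\mathrm{PTE}}-\mathrm{PTE})\to N(0,\sigma^2)$ in distribution. Here*
$$\sigma^2=E\big[\{W\varphi^\circ+E(\dot W\varphi^\circ)^{\mathsf T}\mathcal U_\alpha\}^2\big],$$
*and $\mathcal U_\alpha$ is the influence function of $\hat\alpha$.*

The proof is in Appendix 1. The influence function printed by HWC is not centred, since it subtracts $\mathrm{PTE}$ where $\Delta_g$ is needed. It should therefore not be matched with ours term by term.

### 3.2 Doubly Robust Estimation

Let $\psi_{a,\sf f}(s;x)$ be the density of $S^{(a)}$ given $X=x$, and let $\psi_{a,\sf m}(s;x)=E(Y^{(a)}\mid S^{(a)}=s,X=x)$. Outcome regression (OR) models supply estimates of both on the support $\mathcal S$ of $S$. Put $\psi_{a0}=\psi_{a,\sf f}$ and $\psi_{a1}=\psi_{a,\sf m}\psi_{a,\sf f}$, and use the same convention for their estimates and limits. The estimates of $q_{a0}=f_a$ and $q_{a1}=q_a$ are
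$$\tilde q_{aj}(s)=\mathbb P_n\{\hat\omega_aY^jK_h(S-s)-(\hat\omega_a-1)\hat\psi_{aj}(s;X)\},\qquad j=0,1.$$
Set $\tilde m_a=\tilde q_{a1}/\tilde q_{a0}$. Substitution in (1), with integrals over $\mathcal S$, gives $\tilde f$, $\tilde\lambda$ and $\tilde g$. Finally, let
$$
\begin{aligned}
\tilde\mu_a&=\mathbb P_n\Big\{\hat\omega_aY-(\hat\omega_a-1)\int_{\mathcal S}\hat\psi_{a1}(s;X)\,ds\Big\},\\
\tilde\mu_{a,v}&=\mathbb P_n\Big\{\hat\omega_av(S)-(\hat\omega_a-1)\int_{\mathcal S}v(s)\hat\psi_{a0}(s;X)\,ds\Big\},
\end{aligned}
$$
and define $\tilde\Delta$, $\tilde\Delta_{\tilde g}$ and $\widetilde{\mathrm{PTE}}$ as in Section 3.1.

**Theorem 2.** *Suppose that (C1)–(C4) hold and that either the PS model or the OR models are correct.*

*(a) The estimates $\tilde q_{aj}$ are consistent, uniformly on compact subsets of the interior of $\mathcal S$. So is $\tilde m_a$ on such subsets where $f_a>0$. Also, $\tilde\Delta$ is consistent.*

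*(b) If the denominator $\tilde f$ is bounded away from zero on $\mathcal S$ with probability tending to one, then $\tilde g$ is consistent in the same sense, and $\tilde\Delta_{\tilde g}$ and $\widetilde{\mathrm{PTE}}$ are consistent.*

The proof is in Appendix 2. The proviso in (b) is not stated by HWC. We show that it is automatic in two main cases, and that without it their estimator can be undefined.

## 4. Discussion

The IPW estimator is asymptotically equivalent to $1+\hat\lambda/\hat\Delta$, and $\hat\lambda$ behaves like a weighted mean of the product of two residuals. This accounts for the short variance formula. The argument needs only two moments of $Y$, allows the density in one arm to vanish, and does not use the working independence assumption that motivates $g$.

Three points about scope should be noted. First, we state explicitly the conditions on the kernel, the density and the PS model that HWC use through their appeals to standard theory. Second, we take convergence of the OR fits as a hypothesis, as their double robustness statement does. Third, for the DR estimator we prove consistency, which is what they establish; neither paper derives its limit distribution.

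## Appendix 1

### Consistency and asymptotic normality of $\widehat{\mathrm{PTE}}$

We assume the following.

**(C1)** $\hat\alpha-\bar\alpha=O_p(n^{-1/2})$ and $W$ is bounded. Near $\bar\alpha$, $W(\alpha)$ is continuously differentiable, with gradient dominated by a square-integrable variable. For Theorem 1, $\hat\alpha-\bar\alpha\simeq\mathbb P_n\mathcal U_\alpha$, where $\mathcal U_\alpha$ has mean zero and finite variance.

**(C2)** $EY^2<\infty$, and $\mathcal S$ is a compact interval. On $\mathcal S$, the functions $f_a$ and $q_a$ are Lipschitz and $f_0+f_1$ is bounded away from zero.

**(C3)** $K$ has bounded variation and $\int t^2K(t)\,dt<\infty$. The bandwidth satisfies $nh^2\to\infty$ and $nh^4\to0$.

These cover the bandwidths $h\asymp n^{-\nu}$, $1/4<\nu<1/2$, of HWC, and the Gaussian, Epanechnikov and uniform kernels. Condition (C2) is a marginal form of their tail, smoothness and support assumptions. They use a lower bound on each $f_a$ when they divide by it and invoke the uniform rates of Masry (1996). Some such bound is needed for uniform consistency. If $f$ vanishes to fourth order at an endpoint and $K$ has compact support, then $nh^5\to0$ leaves the kernel window there empty with probability tending to one.

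Extend $g$ and $\mathcal P_a$ continuously by constants on each side of $\mathcal S$. They are then bounded, Lipschitz and of bounded variation. When the PS model is correct, $Q\{1_av(S)\}=\int vf_a$ and $Q\{1_av(S)Y\}=\int vq_a$. Since $gf=q_0+q_1+\lambda f_0$, it follows that
$$Q\{v(S)\epsilon\}=0\quad\text{for every bounded }v. \tag{3}$$
Thus $g$ is the regression of $Z$ on $S$ under $Q$. The error of the corresponding kernel regression is $u=\hat m+\lambda\hat{\mathcal P}_0-g$, and
$$\hat g=g+u+(\hat\lambda-\lambda)\hat{\mathcal P}_0. \tag{4}$$

**Lemma 2.** *Under the assumptions of Theorem 1, for $a=0,1$:*

*(a) $\sup_{\mathcal S}|u|$, $\sup_{\mathcal S}|\hat{\mathcal P}_a-\mathcal P_a|$ and $\int|\hat f_a-f_a|$ are $o_p(1)$;*

*(b) $\int g\hat f_a\simeq\hat\mu_{a,g}$;*

*(c) $\int u\hat f_a\simeq\hat Q\{\mathcal P_a(S)\epsilon\}\simeq\hat\mu_{a,u}$.*

We first deduce the theorem and then prove the lemma.

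*Proof of Theorem 1.* Insert (4) into the exact equation $\hat\mu_0=\int\hat g\hat f_0$ from Lemma 1. By Lemma 2,
$$\hat\kappa(\hat\lambda-\lambda)\simeq\hat\mu_0-\hat\mu_{0,g}-\hat Q\{\mathcal P_0(S)\epsilon\}=\hat Q[\{\mathcal P_1(S)-A\}\epsilon]-\lambda .$$
By (2) and (3), $Q[\{\mathcal P_1(S)-A\}\epsilon]=Q\{(1-A)\epsilon\}=\lambda$. Lemma 2(a) gives $\hat\kappa\to\kappa$, and $\mathbb G$ applied to a square-integrable variable is $O_p(n^{-1/2})$ by Lemma 3(i) below. Hence
$$\hat\lambda-\lambda\simeq\kappa^{-1}\mathbb G[\{\mathcal P_1(S)-A\}\epsilon]=O_p(n^{-1/2}). \tag{5}$$
Together with (4) and Lemma 2(a), this proves uniform consistency of $\hat g$.

By Lemma 2(a), both $\hat\mu_{a,\hat{\mathcal P}_0}$ and $\int\hat{\mathcal P}_0\hat f_a$ tend to $\int\mathcal P_0f_a$. So (4), (5) and Lemma 2(b, c) give $\hat\mu_{a,\hat g}\simeq\int\hat g\hat f_a$. Applying Lemma 1 again,
$$\hat\Delta_{\hat g}\simeq\int\hat g(\hat f_1-\hat f_0)=\hat\Delta+\hat\lambda .$$
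Since $\hat\Delta-\Delta=\mathbb G\{(2A-1)Y\}$, we obtain
$$\widehat{\mathrm{PTE}}-\mathrm{PTE}\simeq\hat\lambda/\hat\Delta-\lambda/\Delta\simeq\mathbb G\varphi=\hat Q\varphi^\circ .$$
Finally, $E(1_aW\varphi^\circ)=0$ and $\mathbb P_n\hat\omega_a\to1$. A Taylor expansion in $\alpha$ therefore yields
$$\hat Q\varphi^\circ\simeq\mathbb P_n\{W\varphi^\circ+E(\dot W\varphi^\circ)^{\mathsf T}\mathcal U_\alpha\},$$
and the central limit theorem completes the proof. ∎

Lemma 2 rests on four classical estimates, which we prove in the form needed. Part (ii) is the argument of Nadaraya (1965). Part (iii) is the projection of Hoeffding (1948), used for kernel averages by Powell et al. (1989). Part (iv) shares two derivatives between two factors, as in Giné & Nickl (2008).

**Lemma 3.** *Under the assumptions of Theorem 1:*

*(i) For nonrandom functions $U_n$ of $D$, $(\mathbb GU_n)^2=O_p(n^{-1}EU_n^2)$. If $U_n$ has an index $s$, the bound persists when both sides are integrated against a nonrandom measure in $s$.*

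*(ii) If $EU^2<\infty$, then $\sup_s|\mathbb G\{UK_h(S-s)\}|=o_p(1)$.*

*(iii) Let $H=H_n$ satisfy $EH(D_1,D_2)^2=O(h^{-1})$ and $EH(D_1,D_1)^2=O(h^{-2})$, and put $T(d)=\mathbb GH(d,\cdot)$. Then $\|T\|_n^2$ and $\mathbb GT$ are $O_p\{(nh)^{-1}\}$.*

*(iv) If $\phi$ and $\chi$ have supremum and total variation bounded uniformly in $n$, and $\chi$ vanishes off $\mathcal S$, then*
$$\iint K_h(s'-s)\{g(s')-g(s)\}\phi(s)\chi(s')\,ds\,ds'=O(h^2).$$

*Proof.* Write $\hat QU=\mathbb P_n\{(W+\rho)U\}$. By (C1), $\|\rho\|_n=O_p(n^{-1/2})$, and hence $\max_i|\rho_i|=O_p(1)$. Split $\mathbb G=\mathbb G_0+\mathbb G_1$, where
$$\mathbb G_0U=(\mathbb P_n-E)(WU),\qquad \mathbb G_1U=\mathbb P_n(\rho U),\qquad |\mathbb G_1U|\le\|\rho\|_n\|U\|_n .$$

(i) Use $E(\mathbb G_0U)^2=O(n^{-1}EU^2)$ and $E\|U\|_n^2=EU^2$, with Markov's inequality and Fubini's theorem.

(ii) The $\mathbb G_1$ part is $O_p(n^{-1/2}h^{-1})$ because $K$ is bounded. As $K$ is a difference of bounded monotone functions, $K_h(\cdot-s)$ is a signed mixture of indicators of half-lines $J$, with total mass $O(h^{-1})$. Donsker's theorem for half-lines, with a square-integrable multiplier, gives $\sup_J|\mathbb G_0\{UI(S\in J)\}|=O_p(n^{-1/2})$ (van der Vaart, 1998, Theorem 19.5). So the $\mathbb G_0$ part is also $O_p(n^{-1/2}h^{-1})=o_p(1)$.

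(iii) Let $T_0(d)=\mathbb G_0H(d,\cdot)$ and $T_0^*(d)=\mathbb G_0H(\cdot,d)$. Conditioning on $D_1$ and separating its own term gives $ET_0(D_1)^2=O\{(nh)^{-1}+(nh)^{-2}\}$, and likewise for $T_0^*$. Also,
$$\|T-T_0\|_n^2\le\|\rho\|_n^2\,n^{-2}\sum_{i,j}H(D_i,D_j)^2=O_p\{(nh)^{-1}\}.$$
This bounds $\|T\|_n^2$. Next, $\mathbb GT=\mathbb G_0T_0+\mathbb G_1T+\mathbb G_1T_0^*$, and the last two terms are $O_p(n^{-1}h^{-1/2})$. The first is $n^{-2}$ times a double sum whose kernel is centred in each argument. Its off-diagonal terms are uncorrelated for distinct pairs $\{i,j\}$, so they contribute $O_p(n^{-1}h^{-1/2})$. Its diagonal contributes $O_p\{(nh)^{-1}\}$.

(iv) Average the integral with the version in which $s$ and $s'$ are exchanged, and set $s'=s+t$. This gives
$$\frac12\iint K_h(t)\{g(s+t)-g(s)\}\{\phi(s)\chi(s+t)-\phi(s+t)\chi(s)\}\,ds\,dt.$$
The first brace is $O(|t|)$. By bounded variation, the second has $L^1(ds)$ norm $O(|t|)$. ∎

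*Proof of Lemma 2.* Let $\bar f=K_h*f$. Its total variation is at most that of $f$, and it is bounded away from zero on $\mathcal S$ for large $n$. Put
$$e(s)=\hat Q[K_h(S-s)\{Z-g(s)\}]=u(s)\hat f(s),$$
and let $\bar e$ be the same expression with $Q$ in place of $\hat Q$. By (3),
$$\bar e(s)=\int K_h(s'-s)\{g(s')-g(s)\}f(s')\,ds'=O(h)\quad\text{uniformly in }s.$$
The function $e_a=(\hat{\mathcal P}_a-\mathcal P_a)\hat f$ has the same form, with $(1_a,\mathcal P_a)$ in place of $(Z,g)$.

(a) By Lemma 3(ii), $e$, $e_a$ and $\hat f_a-K_h*f_a$ are uniformly $o_p(1)$. Hence $\sup_{\mathcal S}1/\hat f=O_p(1)$, and the first two claims follow. The third follows from $\int|\hat f_a-f_a|\le2\int_{\mathcal S}|\hat f_a-f_a|$, which holds because both functions are densities.

(b) The difference is $\hat Q\{1_a(K_h*g-g)(S)\}$. Its $\mathbb G$ part is $O_p(hn^{-1/2})$ by Lemma 3(i), and its $Q$ part is $O(h^2)$ by Lemma 3(iv).

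(c) We first show that
$$\int e\phi_n\simeq\hat Q\{\mathcal P_a(S)\epsilon\} \tag{6}$$
for any nonrandom $\phi_n$ that have bounded supremum and total variation and tend to $\mathcal P_a$ locally uniformly inside $\mathcal S$. The left side is $\hat Q\Gamma_n$, where
$$\Gamma_n=\int K(t)\{Z-g(S+ht)\}\phi_n(S+ht)\,dt.$$
By dominated convergence, $\Gamma_n\to\mathcal P_a(S)\epsilon$ in mean square. Also, $Q\Gamma_n=\int\bar e\phi_n=O(h^2)$ by Lemma 3(iv). Now (6) follows from Lemma 3(i) and (3).

*The sample average.* Since $S$ has a bounded density and $EY^2<\infty$, Lemma 3(iii) applies to three choices of $H(D,D')$: to $K_h(S'-S)$, to $K_h(S'-S)\{Z'-g(S)\}$, and to the latter multiplied by $1_a/\bar f(S)$. The first two choices give
$$\|e(S)\|_n\,\|(\hat f-\bar f)(S)\|_n=O_p\{(h/n)^{1/2}+(nh)^{-1}\}\simeq0 .$$
So we may replace $\hat f$ by $\bar f$ in $\hat\mu_{a,u}=\hat Q\{1_a(e/\hat f)(S)\}$. The third choice, with Lemma 3(i) for the $\bar e$ term, gives $\mathbb G\{1_a(e/\bar f)(S)\}\simeq0$. Hence $\hat\mu_{a,u}\simeq\int_{\mathcal S}ef_a/\bar f$, and (6) applies with $\phi_n=f_a/\bar f$.

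*The integral.* We have $\int u\hat f_a=\int e\hat{\mathcal P}_a$. By (6) with $\phi_n=\mathcal P_a$, it suffices to bound
$$\Big|\int e(\hat{\mathcal P}_a-\mathcal P_a)\Big|\le O_p(1)\int_{\mathcal S}|e\,e_a|+\int_{\mathcal S^c}|\bar e|+\int_{\mathcal S^c}|e-\bar e| .$$
By Lemma 3(i) and Cauchy–Schwarz, the first term is $O_p\{h^2+(nh)^{-1}\}$. The second is $O(h^2)$, because a shift by $ht$ moves a set of length at most $h|t|$ out of $\mathcal S$. For the third, let $w(s)=1+\operatorname{dist}(s,\mathcal S)^2/h^2$, so that $\int_{\mathcal S^c}1/w=O(h)$. Cauchy–Schwarz and Lemma 3(i) give
$$\Big(\int_{\mathcal S^c}|e-\bar e|\Big)^2\le O(h)\int_{\mathcal S^c}(e-\bar e)^2w=O_p(n^{-1})\,E\Big\{(1+Y^2)\int_{S+ht\notin\mathcal S}(1+t^2)K(t)^2dt\Big\}.$$
The expectation tends to zero by dominated convergence. All three terms are therefore $o_p(n^{-1/2})$. ∎

If $S$ takes finitely many values, replace $K_h(S-s)$ by $I(S=s)$ and integrals by sums. Then $\sum v\hat f_a=\hat\mu_{a,v}$ and $\sum e\mathcal P_a=\hat Q\{\mathcal P_a(S)\epsilon\}$ hold exactly, while $e$ and $e_a$ are $O_p(n^{-1/2})$. Lemma 2 is immediate, and the proof of Theorem 1 is unchanged.

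## Appendix 2

### Double robustness

Let $c_h(s)=\int_{\mathcal S}K_h(s'-s)\,ds'$. This function tends to one locally uniformly inside $\mathcal S$, and it lies between $1/2-o(1)$ and $1$ throughout $\mathcal S$. We add one condition.

**(C4)** There are limits $\bar\psi_{a,\sf m}$ and $\bar\psi_{a,\sf f}$ such that
$$\sup_{s\in\mathcal S,\,x}\big(|\hat\psi_{a,\sf m}-\bar\psi_{a,\sf m}|+|\hat\psi_{a,\sf f}-b_n(s)\bar\psi_{a,\sf f}|\big)=o_p(1),$$
where $b_n=1$ or $b_n=c_h$. These limits, and the true $\psi_{a,\sf m}$ and $\psi_{a,\sf f}$, are continuous in $s\in\mathcal S$ and dominated by a square-integrable function of $X$.

The OR models are correct when $\bar\psi=\psi$. The choice $b_n=1$ is the hypothesis of HWC. We also allow $b_n=c_h$ because a density fit that smooths in $s$ with $K_h$, as theirs does, carries this factor at the boundary. For discrete $S$, take $b_n=c_h=1$.

*Proof of Theorem 2.* Let $r_a=\pi_a(X)/\pi_a(X;\bar\alpha)$. If either model is correct, then $(r_a-1)(\psi_{aj}-\bar\psi_{aj})=0$. This gives the identity of Robins et al. (1994),
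$$E\{r_a\psi_{aj}(s;X)\}=q_{aj}(s)+B_{aj}(s),\qquad B_{aj}(s)=E\{(r_a-1)\bar\psi_{aj}(s;X)\}. \tag{7}$$

By (C1), $\hat\omega_a-1_aW$ has norm $\|\cdot\|_n$ of order $O_p(n^{-1/2})$ and sample maximum $o_p(1)$. The proof of Lemma 3(ii) uses no other property of the weights than this norm bound and the boundedness of $W$. It shows that the kernel term of $\tilde q_{aj}(s)$ is uniformly within $o_p(1)$ of
$$\int_{\mathcal S}K_h(s'-s)E\{r_a\psi_{aj}(s';X)\}\,ds'=c_h(s)\{q_{aj}(s)+B_{aj}(s)\}+o(1),$$
where the equality uses (7) and uniform continuity. The augmentation term is uniformly $b_nB_{aj}+o_p(1)$. This follows from (C4) and the uniform law of large numbers for a continuous, compactly indexed family with an integrable envelope (van der Vaart, 1998, Example 19.8). Therefore
$$\tilde q_{aj}=c_hq_{aj}+(c_h-b_n)B_{aj}+o_p(1)\quad\text{uniformly on }\mathcal S. \tag{8}$$
The law of large numbers and (7) also give $\tilde\mu_a\to\mu_a$ and $\tilde\mu_{a,g}\to\int gf_a$. This proves (a).

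Under the proviso in (b), formula (8) shows that the integrands in (1) are uniformly $O_p(1)$ on $\mathcal S$ and converge locally uniformly inside it. Hence $\tilde\lambda\to\lambda$. It follows that $v=\tilde g-g$ is uniformly $O_p(1)$ on $\mathcal S$ and tends to zero locally uniformly inside it. Small neighbourhoods of the endpoints have small length and small probability, so
$$|\tilde\mu_{a,\tilde g}-\tilde\mu_{a,g}|\le O_p(1)\Big\{\mathbb P_n|v(S)|+\int_{\mathcal S}|v|\Big\}=o_p(1).$$
Thus $\tilde\Delta_{\tilde g}\to\Delta_g$ and $\widetilde{\mathrm{PTE}}\to\mathrm{PTE}$ in probability. ∎

If the PS model is correct, so that $B_{aj}=0$, or if $b_n=c_h$, then (8) gives $\tilde f=c_hf+o_p(1)$ and the proviso holds automatically.

In the remaining case it cannot be omitted. Let $S$ be uniform on $[0,1]$ and independent of $(A,X)$, with $\pi_1=1/2$. Take a Gaussian kernel, the correct fit $\hat\psi_{a,\sf f}=1$, and a working PS fixed at $0.1$. By (8), $\tilde q_{a0}=1-(1-c_h)r_a+o_p(1)$, with $r_0=5/9$ and $r_1=5$. So the smooth function $\tilde f$ tends to $2$ inside the interval and to $-7/9$ at its ends. With probability tending to one it has a zero, at which $\tilde q_{00}$ is close to $4/5$. The integral $\int_{\mathcal S}\tilde q_{00}^2/\tilde f$ in the definition of $\tilde\lambda$ then does not exist.
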